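# Variational wavelet decompression under random loss of coefficients: near-optimal rates for piecewise constant images

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the error of total variation and total generalized variation (TGV) decoding from finitely many quantized wavelet coefficients. Apart from a fixed finite set that determines the kernel of TGV, coefficients are received only with a probability $p>0$, which may be arbitrarily small. The wavelets are Lipschitz and have enough vanishing moments; the CDF 9/7 basis of JPEG 2000 is covered for TGV of order at most four.

Let $h$ be the finest scale and $\delta$ the quantization step. For piecewise constant images with separated closed $C^2$ contours we prove, with high probability, the error bound $\delta+h^2$ in a norm that controls all coefficients down to scale $h$. The bound holds up to a power of $\log(1/h)$ that depends on $p$. No decoder has a better rate on this class, even if nothing is lost. For $\delta=h^2$ the $L^1$ error is at most of order $h^{3/2}$ up to such logarithms, while the standard decoder has error at least of order $h$ on the undamaged file. For a fixed piecewise constant image with corners and junctions we obtain the $L^1$ bound $\delta+h$ up to logarithms.

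**Mathematical subject classification:** 94A08, 49N15, 42C40, 41A25

**Keywords:** Total generalized variation, JPEG 2000 decompression, wavelet inpainting, dual certificates, error estimates.

## 1 Introduction

This work asks how accurately a variational decoder restores an image from a damaged wavelet file. The decoder is that of Bredies and Holler [3],

$$\min_u\ \mathrm{TGV}^k_\alpha(u)+\mathcal I_{U_D}(u),\qquad U_D=\{u\mid (u,a_\lambda)\in J_\lambda\text{ for all }\lambda\}.\tag{1}$$

Here $(a_\lambda)$ is a wavelet basis and $\mathcal I_{U_D}$ is the convex indicator function of $U_D$. The set $J_\lambda$ is the quantization interval if the coefficient has been received, and $\mathbb R$ otherwise. For $k=1$ and unquantized data, (1) is the wavelet inpainting model of Chan, Shen and Zhou [9].

Existence of solutions and optimality conditions are established in [3]. The experiments in [9] show that edges can be restored after substantial loss, even at low frequencies. Neither work bounds the distance between a solution and the original image. The difficulty is that a lost coarse coefficient causes an error that does not decrease as the file gets finer, and the other coefficients carry no linear information about it.

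We show that, for piecewise constant images, losing any fixed fraction of the coefficients at random costs at most logarithmic factors. Let the file contain the levels up to $N$ with step $\delta$, and put $h=2^{-N}$. Assume that the wavelets are Lipschitz with enough vanishing moments, and that finitely many coefficients determining the polynomials of degree less than $k$ are protected. The upper bounds below hold with high probability and up to a factor $CN^q$, where $q$ depends on the basis and on the reception probability.

- For all images with separated closed $C^2$ contours simultaneously, the error at resolution $h$ is at most $\delta+h^2$. The $L^1$ error is at most $\delta+\sqrt{\delta h}+h^{3/2}$ (Theorem 3.1).
- The rate $\delta+h^2$ cannot be improved on this class by any decoder, even one that receives every coefficient (Proposition 3.3).
- For a fixed image with corners and junctions, the $L^1$ error is at most $\delta+h$ (Theorem 3.2).

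We know of no earlier error rate for (1) under random loss. Related results are discussed in Section 4.

The optimality system in [3, Theorem 3.3] suggests looking for a vector field of length at most one that equals the normal on the edges and whose divergence is a combination of received basis functions. Deriving error estimates from such a field is classical [4], and the use of its quadratic decay follows [7, 15]. Our main task is its approximate construction.

Along an edge one finds small groups of coefficients that have been received completely. A tangential component carries their effect across the gaps and increases the length of the field only quadratically. This allows us to push a violation of the length constraint from a strip of width $\rho$ into one of width roughly $\rho^{3/2}$, at the price of a constant factor. Scale $h$ is thus reached in $O(\log N)$ steps. Successive correction of a random dual variable also underlies the golfing scheme of Gross [14], although the mechanism here is different.

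Section 2 collects the background. Section 3 contains the construction and the estimates, and Section 4 applies them to JPEG 2000.

## 2 Functional-analytic background

Throughout, $\Omega=(0,1)^2$, images are real-valued, and $B(x,r)$ is a closed disc. By $\mathcal P_{k-1}$ we denote the polynomials of degree less than $k$.

### 2.1 The total generalized variation functional

Fix $k\ge1$ and $\alpha\in(0,\infty)^k$. By [3, Proposition 2.8],

$$\mathrm{TGV}(u):=\mathrm{TGV}^k_\alpha(u)=\min\sum_{i=1}^k\alpha_{k-i}\|\mathcal Ev_{i-1}-v_i\|_{\mathcal M},\tag{2}$$

where $\mathcal E$ is the symmetrized derivative, $v_0=u$, $v_k=0$, and $v_1,\dots,v_{k-1}$ are symmetric tensor fields of bounded deformation. In particular $\mathrm{TGV}\le\alpha_{k-1}\mathrm{TV}$. By [3, Proposition 2.9], for each $u\in\mathrm{BV}(\Omega)$ there is $\pi\in\mathcal P_{k-1}$ with

$$\|u-\pi\|_2+\mathrm{TV}(u-\pi)\le C\,\mathrm{TGV}(u).\tag{3}$$

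The following refinement is proved in the Appendix.

**Lemma 2.1.** *Let $B\subset\Omega$ be a disc. For each $u\in\mathrm{BV}(\Omega)$ there are a vector measure $\mu$, a number $\mathcal R\ge0$, a polynomial $\pi\in\mathcal P_{k-1}$ and $\xi\in L^2(\Omega,\mathbb R^2)$ with*

$$\mathrm{TGV}(u)=\alpha_{k-1}\|\mu\|_{\mathcal M}+\mathcal R,\qquad \mathrm D(u-\pi)=\mu+\xi,\qquad \|\xi\|_2\le C\big(|\mu|(B)+\mathcal R\big).$$

*The constant depends only on $B$, $k$ and $\alpha$.*

### 2.2 Localized Riesz bases and the error norm

Let $\Lambda$ be the disjoint union of index sets $\Lambda_j$, $j\ge0$. For $\lambda\in\Lambda_j$ write $|\lambda|=j$ and $h_\lambda=2^{-j}$. Let $(a_\lambda)$ and $(\tilde a_\lambda)$ be dual Riesz bases of $L^2(\Omega)$. Assumption **(W)** requires points $x_\lambda\in\overline\Omega$ and a constant $R\ge1$ with the following properties.

- **(W1)** $a_\lambda$ and $\tilde a_\lambda$ vanish outside $B_\lambda=B(x_\lambda,Rh_\lambda)$. A disc of radius $2^{-j}$ contains $x_\lambda$ for at most $R$ indices $\lambda\in\Lambda_j$.
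- **(W2)** $a_\lambda$ and $\tilde a_\lambda$ are bounded by $Rh_\lambda^{-1}$ and Lipschitz on $\Omega$ with constant $Rh_\lambda^{-2}$.
- **(W3)** If $B_\lambda\subset\Omega$, then $a_\lambda\perp\mathcal P_{k-1}$ and $\tilde a_\lambda\perp\mathcal P_1$.

The *error at resolution* $h=2^{-N}$ is measured by

$$\|e\|_{(h)}=\sup\Big\{\int_\Omega e\,\varphi\ \Big|\ |\varphi|\le1,\ \mathrm{Lip}\,\varphi\le 1/h\Big\}\le\|e\|_1.$$

**Lemma 2.2.** *For $e\in\mathrm{BV}(\Omega)$ and $j\le N$,*

$$2^{-j}\sum_{\lambda\in\Lambda_j}|(e,a_\lambda)|\le C\|e\|_{(h)},\qquad \|e\|_1\le C\|e\|_{(h)}+C\sqrt{h\,\|e\|_{(h)}\mathrm{TV}(e)}.$$

*Proof.* For the first bound, test with a small multiple of $\sum_{\lambda\in\Lambda_j}\pm2^{-j}a_\lambda$. For the second, let $M_r$ be even reflection followed by radial mollification at scale $r\le h$. This operator is self-adjoint, so $\|M_re\|_1\le C(h/r)\|e\|_{(h)}$. Also $\|e-M_re\|_1\le Cr\,\mathrm{TV}(e)$. Now minimize over $r$. □

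### 2.3 Normal coordinates

Let $\gamma:I\to\Omega$ be a $C^2$ arc of unit speed on an open interval, with tangent $\tau$, normal $\nu$ and $\tau'=\kappa\nu$. Put $X(s,t)=\gamma(s)+t\nu(s)$ and $\mathcal J=1-\kappa t$.

We call $\gamma$ a *patch of size* $\ell\le1$ if $\ell\le|I|\le2\ell$, $|\kappa|\le1/(20\ell)$, and $W=X(I\times(-\ell,\ell))$ has its closure in $\Omega$. Then $\mathrm DX$ is within $1/5$ of a fixed orthogonal matrix, so $X$ is bi-Lipschitz with constant $5/4$. Its Jacobian is $\mathcal J\in[0.95,1.05]$. We regard functions on $W$ as functions of $(s,t)$ and write $\rho_m=2^{-m}\ell$.

A *field* on the patch is a bounded $z=z_\nu\nu+z_\tau\tau$, extended by zero outside $W$, such that:

- $z$ vanishes for $|t|\ge\ell/2$;
- $z_\nu$ is uniformly Lipschitz in $t$;
- $z_\tau$ is uniformly Lipschitz in $s$ and vanishes at both ends of $I$.

Integration by parts gives, in the sense of distributions on $\mathbb R^2$,

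$$\operatorname{div}z=\frac{\partial_t(\mathcal Jz_\nu)+\partial_sz_\tau}{\mathcal J},\qquad -\int_{W\cap\{t>0\}}\operatorname{div}z\,\mathrm dx=\int_Iz_\nu(s,0)\,\mathrm ds.\tag{4}$$

## 3 Reconstruction from incomplete data

### 3.1 Problem statement

The random set $S\subset\Lambda$ of received indices satisfies the following assumption.

**(L)** Each $\Lambda_j$ is partitioned into *code blocks*, and the points $x_\lambda$ of one block have mutual distances at most $R2^{-j}$. The blocks are received independently, each with probability at least $p>0$. A fixed finite set $S_0$ is always received, and no nonzero element of $\mathcal P_{k-1}$ is orthogonal to all $a_\lambda$, $\lambda\in S_0$.

Blocks may be single indices. For $k=1$, one protected coefficient suffices. We always take $N\ge2$ at least as large as the levels in $S_0$, $h=2^{-N}$ and $\delta\in[0,1]$.

We consider functions $u_0$ with $|u_0|\le1$ that are constant on the components $\Omega_i$ of $\Omega\setminus\Gamma$, for a nonempty edge set $\Gamma$. We write $d(x)=\operatorname{dist}(x,\Gamma)$.

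**Definition 3.1.** We write $u_0\in\mathcal C(t_0)$ if $\Gamma$ is a finite union of disjoint $C^2$ Jordan curves, $|\kappa|\le1/t_0$, $\operatorname{dist}(\Gamma,\partial\Omega)\ge t_0$, and $(x,t)\mapsto x+t\nu(x)$ is injective on $\Gamma\times(-t_0,t_0)$.

We call $u_0$ an *image with corners* if the $\Omega_i$ are Lipschitz domains and $\Gamma\subset\overline\Omega$ is a finite union of compact embedded $C^2$ arcs that meet each other and $\partial\Omega$ only at endpoints and at nonzero angles.

The original image $u^\dagger\in\mathrm{BV}(\Omega)$ may differ slightly from $u_0$: we only assume $\mathrm{TGV}(u^\dagger-u_0)\le\delta$. We call $u\in\mathrm{BV}(\Omega)$ a *reconstruction* if

$$\mathrm{TGV}(u)\le\mathrm{TGV}(u^\dagger)+\delta,\qquad |(u-u^\dagger,a_\lambda)|\le\delta\quad\text{for }\lambda\in S,\ |\lambda|\le N.\tag{5}$$

Suppose that $J_\lambda$ is a closed interval of length at most $\delta$ containing $(u^\dagger,a_\lambda)$ for these indices, and $J_\lambda=\mathbb R$ for all others. Then (1) has a solution by [3, Proposition 3.1], and every solution is a reconstruction. By (3) and the property of $S_0$, every reconstruction satisfies

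$$\|u-u^\dagger\|_1+\mathrm{TV}(u-u^\dagger)\le C.\tag{6}$$

### 3.2 Construction of a dual field

We work on one patch. In this subsection, constants depend only on $R$ and $p$. One of them, the integer $m_*$, is enlarged finitely many times. The construction has three steps:

- Build a field at a single scale from the received coefficients.
- Average over many scales to make the violation of $|z|\le1$ small.
- Push the remaining violation down to scale $h$.

#### 3.2.1 Fields at a single scale

**Lemma 3.1.** *There are $A\ge1$ and $C$, depending only on $R$, with the following property. Let $\rho\le\ell/2$ and $(s_0-\rho,s_0+\rho)\subset I$. Then there are linear combinations $F_0,F_1$ of functions $a_\lambda$ with $\rho/A\le h_\lambda\le\rho$ and $B_\lambda\subset B(\gamma(s_0),\rho/4)$, with coefficients of $\ell^1$ norm at most $C$, whose profiles*

$$\zeta_i(t)=\frac1\rho\int_{-\ell}^t\int_IF_i\,\mathcal J\,\mathrm ds\,\mathrm dt'$$

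*vanish for $|t|\ge\rho$ and satisfy, for $|t|\le\rho$,*

$$\zeta_0(0)=1,\qquad \zeta_0(t)\le1-\frac{t^2}{2\rho^2},\qquad \Big|\zeta_1(t)-\frac t\rho\Big|\le C\frac{t^2}{\rho^2}.\tag{7}$$

*Proof.* Let $\psi_0(\hat t)=\exp(-\hat t^2/(1-\hat t^2))$ for $|\hat t|<1$, extended by zero, and $\psi_1(\hat t)=\hat t\psi_0(\hat t)$. Then $\psi_0\le1-\min(\hat t^2,1)$. Fix $\vartheta\in C_c^\infty(-1,1)$ with integral one.

For $n$ to be chosen, put $L=2^{n+4}R$ and pick $r=2^{-j}\in(\rho/(2L),\rho/L]$. With $x_0=\gamma(s_0)$ define

$$f_i(x)=\frac1r\,\vartheta\Big(\frac{(x-x_0)\cdot\tau(s_0)}r\Big)\psi_i'\Big(\frac{(x-x_0)\cdot\nu(s_0)}r\Big),\qquad F_i=\sum_{j-n\le|\lambda|\le j+n}(f_i,\tilde a_\lambda)a_\lambda.$$

The function $f_i$ has mean zero and is supported in $B(x_0,2r)$. Hence every nonzero term of $F_i$ has $B_\lambda\subset B(x_0,Lr/4)$. Until $n$ is fixed, constants do not depend on it.

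We estimate the omitted levels in the expansion of $f_i$.

For $h_\lambda<2^{-n}r$, (W3) gives $|(f_i,\tilde a_\lambda)|\le Ch_\lambda^3/r^3$. The sum of these levels is supported in $B(x_0,Cr)$, is bounded by $C4^{-n}/r$, and has Lipschitz constant at most $C2^{-n}/r^2$.

For $h_\lambda>2^nr$, the zero mean gives $|(f_i,\tilde a_\lambda)|\le Cr^2/h_\lambda^2$. The sum of these levels is bounded by $C8^{-n}/r$ and has Lipschitz constant at most $C16^{-n}/r^2$.

Put $(T\varphi)(\hat t)=r^{-1}\int_{-\ell}^{r\hat t}\int_I\varphi\,\mathcal J\,\mathrm ds\,\mathrm dt$. Since $F_i-f_i$ is supported in $B(x_0,Lr/4)$, the first derivative of $T(F_i-f_i)$ is at most $C4^{-n}$. The function itself and its second derivative are at most $C2^{-n}$.

Next, rescale by $r$ near $x_0$. On the support of $f_i$, the maps $X$ and $\mathcal J$ and their normal derivatives differ from those of a straight line by $O(r/\ell)=O(2^{-n})$. So $Tf_i-\psi_i$ is $O(2^{-n})$ in $W^{2,\infty}$, and therefore

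$$\|TF_i-\psi_i\|_{W^{2,\infty}}\le C2^{-n}.$$

Multiplying $(F_0,F_1)$ by a matrix within $C2^{-n}$ of the identity, we arrange that $TF_i-\psi_i$ and its derivative vanish at zero. For $n$ large and now fixed, this gives $|TF_i-\psi_i|\le\frac12\min(\hat t^2,1)$. Finally multiply $F_0$ by $\rho/r$ and take $A=2^{n+1}L$. Then (7) holds. The profiles vanish for $|t|\ge\rho$ because $\int F_i=0$ by (W3). □

Call $x$ *$\rho$-intact* if $S$ contains every $\lambda$ with $\rho/A\le h_\lambda\le\rho$ and $|x_\lambda-x|\le\rho$. Given $M$, call a patch *$m_0$-regular* if the following holds for all $m\ge m_0$: we have $Mm\rho_m\le\ell$, and each subinterval of $I$ of length $Mm\rho_m$ contains $m$ disjoint intervals $(s_i-\rho_m,s_i+\rho_m)$ for which $\gamma(s_i)$ is $\rho_m$-intact.

**Lemma 3.2.** *There are $M$ and $m_*$ such that, for all $x\in\Omega$, $\ell\le1$ and $m_0\ge m_*$, with probability at least $1-2^{-m_0}$ every patch of size $\ell$ starting in $B(x,\ell)$ is $m_0$-regular.*

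*Proof.* Fix $m$ and $\rho=\rho_m$. Call $y$ *safe* if all $\lambda$ with $\rho/A\le h_\lambda\le\rho$ and $|x_\lambda-y|\le4\rho$ are received. This event has probability at least some $p_0(R,p)>0$. With $D=R+9$, such events are independent for points at mutual distances at least $D\rho$.

Consider the progressions $y+iD\rho e$, $1\le i\le M'm$, where $y\in\rho\mathbb Z^2\cap B(x,4\ell)$ and $e$ lies in a $2^{-m}$-net of the unit circle. There are at most $C8^m$ of them. If $p_0M'\ge2$, Chernoff's bound shows that a given one has fewer than $m$ safe points with probability at most $\exp(-p_0M'm/8)$. Choose the integer $M'$ so that the total failure probability is at most $2^{-m-1}$, and put $M=2DM'$.

For a subinterval starting at $s$, the points $\gamma(s+iD\rho)$ follow one of these progressions up to the distance

$$\rho\,(1+Mm2^{-m}+M^2m^22^{-m})\le3\rho,$$

provided $m\ge m_*$. They are intact wherever the progression is safe. Summing over $m\ge m_0$ proves the lemma. □

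This is the only probabilistic argument. For the rest of the subsection the patch is $m_0$-regular with $m_0\ge m_*$. A field $z$ is *admissible* if

$$\operatorname{div}z=\sum\beta_\lambda a_\lambda,\qquad\text{summed over }\lambda\in S\text{ with }|\lambda|\le N\text{ and }B_\lambda\subset W.$$

Its *cost* is $\sum|\beta_\lambda|$.

**Lemma 3.3.** *There is $C_0\ge1$ with the following property. Let $m\ge m_0$, $\rho=\rho_m\ge Ah$ and $0\le\rho'\le\rho$. Let $c>0$, and let $b:I\to\mathbb R$ be measurable with $|b|\le c/(C_0\rho)$. Then there is an admissible field $y$ of cost at most $Cc2^m$, vanishing for $|t|\ge\rho$, with $y_\nu(s,0)=c$, $|y_\nu|\le Cc$, and:*

*(a) $y_\nu\le c+bt-ct^2/(4\rho^2)$ for $\rho'\le|t|<\rho$.*

*(b) $|y_\tau|\le Cmc$, and $y_\tau=0$ for $|t|<\rho'/2$.*

*(c) $|y_\nu-c-b't|\le Cct^2/(\rho\rho')$ for $|t|<\rho'$, where $b'=b'(s)$ satisfies $|b'|\le Cc/\rho$.*

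*Proof.* Divide $I$ into windows $I'$ with $Mm\rho\le|I'|\le2Mm\rho$. In each window, apply Lemma 3.1 at the $m$ intact points given by regularity. Let $F_i$ now denote the sum of the resulting functions multiplied by $|I'|/(m\rho)$, and let $\zeta_i$ be the mean of their profiles.

Then (7) still holds, and the mean of $F_i\mathcal J$ over $s\in I'$ equals $\zeta_i'(t)$. The summands have disjoint supports, so $|F_i|\le C/\rho$ and $\mathrm{Lip}\,F_i\le C/\rho^2$.

Put $\tilde b=b-c\kappa$ and let $\bar b$ be its mean over $I'$. Define

$$Z^*=c\zeta_0+\rho\tilde b\,\zeta_1,\qquad F=cF_0+\rho\bar bF_1,\qquad \Phi=F\mathcal J-\partial_tZ^*.$$

For each $t$, the function $\Phi$ has mean zero over $I'$. Moreover $|\Phi|\le Cc/\rho$ and $|\partial_t\Phi|\le Cc/\rho^2$.

Let $\chi(t)$ be a standard smooth cutoff that equals one for $|t|\le\rho'/2$ and zero for $|t|\ge\rho'$. If $\rho'=0$, take $\chi=0$. Set

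$$Z=Z^*+\chi\int_0^t\Phi\,\mathrm dt',\qquad y_\nu=\frac Z{\mathcal J},\qquad y_\tau=\int_{\inf I'}^s(F\mathcal J-\partial_tZ)\,\mathrm ds'.$$

The last integrand equals $(1-\chi)\Phi-\chi'\int_0^t\Phi$. It has mean zero over $I'$, is bounded by $Cc/\rho$, and vanishes for $|t|<\rho'/2$. This gives (b) and shows that $y_\tau$ vanishes at both ends of the window.

By (4), $\operatorname{div}y=F$ on each window. Each of the at most $C2^m/m$ windows contributes at most $Ccm$ to the cost. Statement (c) follows from Taylor's formula, since $|\partial_ty_\nu|\le Cc/\rho$ and $|\partial_t^2y_\nu|\le Cc/(\rho\rho')$.

For $\rho'\le|t|<\rho$ we have $Z=Z^*$. As $(c+bt)\mathcal J=c+\tilde bt-b\kappa t^2$, (7) gives

$$Z-(c+bt)\mathcal J\le-\frac{ct^2}{2\rho^2}+C|\tilde b|\frac{t^2}\rho+|b\kappa|t^2\le-\frac{ct^2}{3\rho^2}.$$

The last step holds for large $C_0$ and $m_*$, because $|\kappa|\rho\le2^{-m}$. Division by $\mathcal J$ yields (a). □

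#### 3.2.2 An initial field

We say that a field $z$ is *of type* $(m,c)$ if there is a measurable $b=b(s)$ with $|b|\le c/\rho_m$ and

$$|z_\nu-1-bt|+z_\tau^2\le c\,t^2/\rho_m^2\qquad\text{for }|t|<\rho_m.\tag{8}$$

The iteration below needs $m^2c$ to be small. The divergence of the harmonic series provides such a starting point.

**Lemma 3.4.** *For each $\eta_0>0$ there is an integer $Q$ such that, after enlarging $m_*$, the following holds. If $\rho_{Qm_0}\ge Ah$, there are $m_2\in[m_0,Qm_0]$ and an admissible field $z$ of type $(m_2,\eta_0/m_2^2)$ and cost at most $C2^{Qm_0}$. It vanishes for $|t|\ge\rho_{m_0}$ and satisfies $|z|\le1-|t|/\ell$ for $|t|\ge\rho_{m_2}$.*

*Proof.* Put $m_1=Qm_0$. For $m_0\le m\le m_1$, let $y^m$ be the field of Lemma 3.3 with $c=1$, $b=0$ and $\rho'=\rho=\rho_m$. Define

$$H=\sum_{i=m_0}^{m_1}\frac1i,\qquad \sigma_m=\frac1H\sum_{i=m}^{m_1}\frac1i,\qquad c_m=\sigma_m^2-\sigma_{m+1}^2,\qquad z=\sum_{m=m_0}^{m_1}c_my^m.$$

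Then $\sum c_m=1$ and $\log Q\le H\le1+\log Q$. For $i\le m$ we have $m/i\le1+m-i$. Together with $\sigma_m\ge1/(Hm)$, this gives $\sigma_i\le(1+m-i)^2\sigma_m$. Hence

$$c_i\le\frac{2\sigma_i}{Hi}\le2(1+m-i)^3\frac{\sigma_m}{Hm}.\tag{9}$$

On the layer $\rho_{m+1}\le|t|<\rho_m$, only the fields with $i\le m$ contribute. They satisfy $|y^i_\nu|\le1+C2^{i-m}$, and only $y^m$ has a tangential component there. By (9),

$$|z_\nu|\le1-\sigma_m^2+C_1\frac{\sigma_m}{Hm},\qquad z_\tau^2\le C_1\frac{\sigma_m^2}{H^2},\tag{10}$$

with $C_1$ independent of $Q$.

Let $n_1=\lceil8C_1\rceil$ and $m_2=m_1-n_1$. Assume $m_*\ge n_1$, $Q\ge2$ and $H^2\ge4C_1$. For $m_0\le m<m_2$ we have $\sigma_m\ge n_1/(2Hm)$. So (10) gives $|z_\nu|\le1$ and

$$|z|^2\le|z_\nu|+z_\tau^2\le1-\sigma_m^2/2.$$

Thus $|z|\le1-1/(4H^2m^2)\le1-2^{-m}\le1-|t|/\ell$ on this layer, if $m_*$ is large in terms of $Q$.

It remains to determine the type. By Lemma 3.3(c), there are $b_i$ with $|b_i|\le C/\rho_i$ and $|y_\nu^i-1-b_it|\le Ct^2/\rho_i^2$. This inequality also holds for $|t|\ge\rho_i$, where $y^i=0$. Sum it with the weights $c_i$, using (9) with $m=m_1$.

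Further, $z_\tau$ vanishes for $|t|<\rho_{m_1+1}$, and (10) gives $z_\tau^2\le C/(Hm_1)^2$ for $|t|<\rho_{m_2}$. As $n_1$ is a constant, $z$ is of type $(m_2,C/(Hm_2)^2)$ with $C$ independent of $Q$. Choose $Q$ so that also $C/H^2\le\eta_0$. □

#### 3.2.3 Iteration across scales

**Lemma 3.5.** *There are constants $K_0,K\ge1$ with the following property. Let $z$ be of type $(m,c)$, where $m\ge m_0$, $\rho_m\ge Ah$ and $E:=Km^2c\le1$. Then $K_0c\le1/2$. In each case below there is an admissible field $y$ of cost at most $Kc2^m$, vanishing for $|t|\ge\rho_m$, such that $z^+=(1-K_0c)z+y$ has the stated properties.*

*(i) If $m'>m$ and $4^{m'-m}E\le1$, then $z^+$ is of type $(m',Kc2^{m-m'})$, and $|z^+|\le1-2ct^2/\rho_m^2$ for $\rho_{m'}\le|t|<\rho_m$.*

*(ii) Without further assumptions, $z^+_\nu(s,0)=1$ and $|z^+|\le1+Ec-2ct^2/\rho_m^2$ for $|t|<\rho_m$.*

*Proof.* Put $K_0=\max(C_0,32)$ and $\rho=\rho_m$, and let $b$ be as in (8). Apply Lemma 3.3 with $K_0c$ in place of $c$ and $-(1-K_0c)b$ in place of $b$. Take $\rho'=\rho_{m'}$ in case (i) and $\rho'=0$ in case (ii).

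On $\rho'\le|t|<\rho$ the linear terms cancel. For $K$ large we obtain

$$0\le z_\nu^+\le1-7c\,t^2/\rho^2,\qquad (z_\tau^+)^2\le2z_\tau^2+2y_\tau^2\le2c\,t^2/\rho^2+Ec.$$

Hence $|z^+|^2\le1-5ct^2/\rho^2+Ec$. This proves (ii). It also proves the length bound in (i), where $E\le(\rho'/\rho)^2\le t^2/\rho^2$.

In case (i), let $|t|<\rho'$. Since $y_\tau=0$ for $|t|<\rho'/2$, we have $(z^+_\tau)^2\le6ct^2/\rho^2$. By (8) and Lemma 3.3(c),

$$|z_\nu^+-1-b^+t|\le Cc\,t^2/(\rho\rho')\qquad\text{with }|b^+|\le Cc/\rho.$$

For $K$ large, this is the asserted type. □

To control the position of the edge, we add a perturbation. For measurable $g:I\to[-1,1]$, let $y^g$ be the field with

$$y^g_\nu=g(s)\,t\,(1-|t|/h)_+/\mathcal J,\qquad y_\tau^g=0.$$

It need not be admissible. We also put

$$w(t)=\frac{\min(|t|,t^2/h)}{2AN}.$$

**Proposition 3.1.** *There is $q_0=q_0(R,p)$ with the following property. Let the patch be $m_0$-regular with $m_0\ge m_*$, let $P\ge(2^{m_0}N)^{q_0}$, and assume $Ph\le\ell$. Then $\rho_{m_0}\ge Ah$, and for each $g$ there is an admissible field $z$ of cost at most $P$, vanishing for $|t|\ge\rho_{m_0}$, with*

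$$z_\nu(s,0)=1,\qquad |z+y^g|\le1+(Ph/\ell)^2-w(t)\quad\text{on }W.$$

*Proof.* Let $\bar m\le N$ be the largest integer with $\rho_{\bar m}\ge Ah$. Thus $\rho_{\bar m}<2Ah$. Since $|y^g_\nu-gt|\le Ct^2/h$, there is a constant $K_1\ge1$ with this property: adding at most twice $y^g$ to a field of type $(\bar m,c)$ with $c\ge2^{-\bar m}$ gives a field of type $(\bar m,K_1c)$.

A step of length $n=m'-m$ in Lemma 3.5(i) multiplies $c2^m$ by $K$. It replaces $E$ by

$$E'\le K(1+n)^22^{-n}E\le3KE.$$

Call the step *full* if $n=\lfloor\frac12\log_2(1/E)\rfloor$. Choose $E_0\le1/16$ such that full steps give $E'\le E^{5/4}$ whenever $E\le E_0$. The lengths of consecutive full steps then grow at least geometrically. So, starting with $E\le E_0$, we reach any prescribed larger index up to $\bar m$ by $O(\log N)$ full steps and at most one shorter step. Such a run multiplies $E$ by at most $3K$.

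Start from Lemma 3.4 with $\eta_0=E_0/(9K^3K_1)$. For $q_0$ large, $Ph\le\ell$ implies $\rho_{Qm_0}\ge Ah$. For $m_*$ large, the initial value of $c2^m$ is at least one.

Fix an index $m^\circ\in[m_2,\bar m]$. Run first to $m^\circ$ and then to $\bar m$. Throughout,

$$E\le E_0/K_1,\qquad 1\le c2^m\le2^{Qm_0}N^C.\tag{11}$$

At $\bar m$, add $y^g/(1-K_0K_1c)$ and apply Lemma 3.5(ii) with the type $(\bar m,K_1c)$. The result has the form $z+y^g$, where $z$ is admissible and $z_\nu(s,0)=1$. By (11), for $q_0$ large the cost is at most $P$ and the excess in Lemma 3.5(ii) is at most $(Ph/\ell)^2$.

Outside its own strip, each step only multiplies the field by a factor in $(0,1)$. Using $c\ge2^{-m}$ and $\ell\le1$, we therefore have

$$|z+y^g|\le\begin{cases}1-|t|&\text{for }|t|\ge\rho_{m_2},\\ 1&\text{for }\rho_{\bar m}\le|t|<\rho_{m_2},\\ 1+(Ph/\ell)^2-t^2/(Ah)&\text{for }|t|<\rho_{\bar m}.\end{cases}$$

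If $m^\circ<\bar m$, the step leaving $m^\circ$ also gives $|z+y^g|\le1-|t|/2$ on $\rho_{m^\circ+1}\le|t|<\rho_{m^\circ}$. The mean of these fields over the at most $N$ choices of $m^\circ$ has the required properties. □

### 3.3 Error estimates

Constants may now also depend on the basis, $S_0$, $k$ and $\alpha$. They depend on $u_0$ only through $t_0$ if $u_0\in\mathcal C(t_0)$, and they may depend on $u_0$ itself if it has corners.

Consider a nonempty finite family of patches whose sets $W$ are disjoint and satisfy $W\cap\Gamma=\gamma(I)$. Suppose that each satisfies the hypotheses of Proposition 3.1, with its own $m_0$ and a common $P$. Put

$$\eta=\mathcal H^1\Big(\Gamma\setminus\bigcup\gamma(I)\Big)+\sum_{\text{patches}}\Big(\frac{P^2h^2}{\ell}+P\delta\Big).$$

For $g:\Gamma\to[-1,1]$, let $y^g$ denote the sum of the corresponding fields on the patches.

**Proposition 3.2.** *There is a constant $m_{**}\ge m_*$ such that the following holds if all the indices $m_0$ are at least $m_{**}$. For each reconstruction $u$ there is $\pi\in\mathcal P_{k-1}$ such that $v=u-\pi$ satisfies*

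$$\mathrm{TV}(v)\le C,\qquad \int_\Omega\min(d,d^2/h)\,\mathrm d|\mathrm Dv|\le CN\eta,\qquad \Big|\int_\Omega v\operatorname{div}y^g\Big|\le C\eta$$

*for all measurable $g:\Gamma\to[-1,1]$.*

*Proof.* Fix a disc $B$ away from $\Gamma$. For $\mathcal C(t_0)$, one disc near $\partial\Omega$ serves the whole class. Take $\mu,\mathcal R,\pi,\xi$ from Lemma 2.1. By (5),

$$\|\mu\|_{\mathcal M}+\mathcal R/\alpha_{k-1}\le\mathrm{TV}(u_0)+C\delta.\tag{12}$$

In particular $\mathrm{TV}(v)\le C$.

Orient each patch so that the jump of $u_0$ in direction $\nu$ is nonnegative, and put $\theta=(1+(Ph/\ell)^2)^{-1}\in[1/2,1]$. Apply Proposition 3.1 with $g/(2\theta)$, multiply by $\theta$, and sum over the patches. The resulting $z$ satisfies

$$|z+\tfrac12y^g|\le\omega:=\big(1-\tfrac12w(d)\big)\min\big(1,(2-2^{m_{**}}d)_+\big).$$

By (4), $-\int u_0\operatorname{div}z\ge\mathrm{TV}(u_0)-C\eta$. For the indices that occur in $\operatorname{div}z$, (3), (5) and (W3) give $|(v-u_0,a_\lambda)|\le C\delta$. With the bound on the costs,

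$$-\int v\operatorname{div}z\ge\mathrm{TV}(u_0)-C\eta.\tag{13}$$

Since $\omega$ is bounded and continuous, strict approximation of $v$ by smooth functions yields

$$-\int v\operatorname{div}(z+\tfrac12y^g)\le\int\omega\,\mathrm d|\mathrm Dv|\le\int\omega\,\mathrm d|\mu|+\|\omega\|_2\|\xi\|_2.$$

Combining this with (12) and (13), we find

$$\int(1-\omega)\,\mathrm d|\mu|+\frac{\mathcal R}{\alpha_{k-1}}-\frac12\int v\operatorname{div}y^g\le C\eta+C\|\omega\|_2\big(|\mu|(B)+\mathcal R\big).$$

For $m_{**}$ large, $\omega$ vanishes on $B$, and $\|\omega\|_2$ is so small that half of the first two terms absorbs the last one. Using $\pm g$ then gives the third assertion. Using $g=0$ gives $\int(1-\omega)\,\mathrm d|\mu|+\|\xi\|_2\le C\eta$. As $1-\omega\ge w(d)/2$, the second assertion follows. □

The gray values and the polynomial still have to be identified.

**Lemma 3.6.** *Suppose that each curve or arc of $\Gamma$ contains an $m_0$-regular patch with $W\cap\Gamma=\gamma(I)$ and $\rho_{m_0}\ge\rho\ge Ah$. Let $u$ be a reconstruction with $u-u^\dagger=u_1+\pi_1+e$, where $u_1$ is constant on each $\Omega_i$ and $\pi_1\in\mathcal P_{k-1}$. Then, after moving a constant from $u_1$ to $\pi_1$,*

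$$\|u_1\|_\infty+\|\pi_1\|_{C^1}\le C\rho^{-2}\big(\delta+\|e\|_{(h)}\big).$$

*Proof.* For $\lambda\in S$ with $|\lambda|\le N$ we have $|(u_1+\pi_1,a_\lambda)|\le\delta+Rh_\lambda^{-1}\|e\|_{(h)}$. On each of the patches, take $F_0$ from Lemma 3.1 at an intact point and at scale $\rho_{m_0}$. By (W3) and $\zeta_0(0)=1$, the product $(u_1+\pi_1,F_0)$ equals $-\rho_{m_0}$ times the jump of $u_1$. This bounds all jumps of $u_1$, and hence $u_1$ up to a constant. The coefficients in $S_0$ then bound $\pi_1$. □

We can now prove the main result.

**Theorem 3.1.** *Assume (W) and (L). There is $q=q(R,p)$, and for each $t_0$ a constant $C$, such that for every $\varepsilon\in(0,1)$ the following holds with probability at least $1-\varepsilon$. For all $N$ and $\delta$ as in Subsection 3.1, all $u_0\in\mathcal C(t_0)$, all $u^\dagger$ with $\mathrm{TGV}(u^\dagger-u_0)\le\delta$, and all reconstructions $u$,*

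$$\|u-u^\dagger\|_{(h)}+\int_\Omega\min(d,d^2/h)\,\mathrm d|\mathrm D(u-u^\dagger)|\le C(N/\varepsilon)^q(\delta+h^2),\tag{14}$$

$$\|u-u^\dagger\|_1\le C(N/\varepsilon)^q\big(\delta+\sqrt{\delta h}+h^{3/2}\big).\tag{15}$$

*Proof.* Put $\ell=t_0/20$ and cover $\Omega$ by boundedly many discs of radius $\ell$. By Lemma 3.2, we can choose $m_0\ge m_{**}$ with $2^{m_0}\le C/\varepsilon$ such that all patches of size $\ell$ are $m_0$-regular with probability at least $1-\varepsilon$. We work on this event, which does not depend on the image, on $N$ or on $\delta$.

Let $P=(2^{m_0}N)^{q_0}$. If $Ph>\ell$, then (14) follows from (6). Otherwise divide $\Gamma$ into boundedly many patches of size $\ell$. Proposition 3.2 applies with $\eta\le CP^2(\delta+h^2)$. Let $v=u-\pi$ be as there.

We claim that some function $\bar v$, constant on each $\Omega_i$, satisfies

$$\int_\Omega\min(1,d/h)\,|v-\bar v|\le C\int_\Omega\min(d,d^2/h)\,\mathrm d|\mathrm Dv|\le CN\eta.\tag{16}$$

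On the connected sets $\Omega_i\cap\{d>t_0/4\}$, this follows by chaining the Poincaré inequality over boundedly many overlapping sets $B(x,t_0/8)\cap\Omega$. On the rest of $\Omega$, apply along each normal ray the elementary inequality

$$\int_0^{t_0/4}\min(1,t/h)|\psi|\,\mathrm dt\le\int_{(0,t_0/2)}\min(t,t^2/h)\,\mathrm d|\psi'|+\int_{t_0/4}^{t_0/2}|\psi|\,\mathrm dt.$$

This proves (16).

Let $|\varphi|\le1$ and $\mathrm{Lip}\,\varphi\le1/h$, and put $g=\varphi|_\Gamma$. By (4), $\operatorname{div}y^g$ equals $g(1-2|t|/h)/\mathcal J$ for $|t|<h$ and zero elsewhere. Hence

$$|\varphi-\operatorname{div}y^g|\le C\min(1,d/h),\qquad \int\bar v\operatorname{div}y^g=0.$$

With (16) and the last assertion of Proposition 3.2, we obtain $\|v-\bar v\|_{(h)}\le CN\eta$.

By (3), there is $\pi_0\in\mathcal P_{k-1}$ with $\|u^\dagger-u_0-\pi_0\|_{\mathrm{BV}}\le C\delta$. Thus

$$u-u^\dagger=(\bar v-u_0)+(\pi-\pi_0)+e,\qquad e=(v-\bar v)-(u^\dagger-u_0-\pi_0).\tag{17}$$

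The term $e$ contributes at most $CN\eta$ to the left side of (14). By Lemma 3.6, the other two terms contribute at most $C4^{m_0}N\eta$. This proves (14). Estimate (15) follows from Lemma 2.2 and (6). □

**Remark 3.1.** By Lemma 2.2, (14) bounds the summed error of *all* coefficients of a level $j\le N$, lost or received, by $2^j(\delta+h^2)$ up to logarithms. For $\delta\ge h^2$, this is the order of the error that quantization alone may cause in the roughly $2^j$ coefficients along the edges. The second term in (14) limits ringing: at distance at least $r\ge h$ from the edges, the variation of the error is at most $(\delta+h^2)/r$ up to logarithms.

**Theorem 3.2.** *Assume (W) and (L), and let $u_0$ be a fixed image with corners. There are $q=q(R,p)$ and $C$ such that for every $\varepsilon\in(0,1)$ the following holds with probability at least $1-\varepsilon$. For all $N$ and $\delta$ as in Subsection 3.1, all $u^\dagger$ with $\mathrm{TGV}(u^\dagger-u_0)\le\delta$, and all reconstructions $u$,*

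$$\|u-u^\dagger\|_1\le C(N/\varepsilon)^q(\delta+h).$$

*Proof.* Take a Whitney decomposition of each open arc into patches of sizes $2^{-i}$, each size being comparable to a small multiple of the distance to the endpoints. Since the angles are nonzero, the sets $W$ are then disjoint and meet $\Gamma$ only in their own patch. There are boundedly many patches of each size.

By Lemma 3.2, we can choose $m_0(i)\ge m_{**}$ with $2^{m_0(i)}\le Ci^2/\varepsilon$ such that, with probability at least $1-\varepsilon$, each of these patches is regular with the index belonging to its size.

Put $P=(CN^3/\varepsilon)^{q_0}$ and keep the patches with $\ell\ge Ph$. They all have $i\le N$. We may assume that a largest patch of each arc is kept, since otherwise (6) suffices. Summing geometric series gives

$$\eta\le CPh+CNP\delta.$$

As $d\le\min(d,d^2/h)+h$, Proposition 3.2 yields $\int d\,\mathrm d|\mathrm Dv|\le C(N\eta+h)$.

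On a bounded Lipschitz domain, the $L^1$ distance of a function to the constants is at most a constant times its variation weighted with the distance to the boundary [1]. Hence $\|v-\bar v\|_1\le C(N\eta+h)$ for some $\bar v$ that is constant on each $\Omega_i$. Now use (17) and apply Lemma 3.6 to the largest patches, for which $\rho_{m_0}\ge\varepsilon/C$. □

### 3.4 Optimality of the rate

**Proposition 3.3.** *Assume (W) and let $t_0\le1/8$. There is $c>0$ such that, for all $N$ and $\delta\in[0,1]$, there are $u_0,u_0'\in\mathcal C(t_0)$ with*

$$|(u_0-u_0',a_\lambda)|\le\delta\quad\text{for all }|\lambda|\le N,\qquad \|u_0-u_0'\|_{(h)}\ge c(\delta+h^2).$$

*Consequently, any decoder that is given intervals of length $\delta$ for all these coefficients has worst-case error at least $c(\delta+h^2)/2$.*

*Proof.* It suffices to obtain $\delta$ and $h^2$ separately. For $\delta$, take the characteristic function of the centered disc of radius $1/4$ and its multiple by $1-c\delta$, and test with $\varphi=1$.

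For $h^2$, fix a nonzero smooth $\vartheta\ge0$ supported in $[1/4,3/4]$. For $\xi\in[-1,1]^{2n}$, let $u_\xi$ be the characteristic function of the centered domain with polar radius

$$\frac14+\frac{c_0}{n^2}\sum_{i=0}^{2n-1}\xi_i\,\vartheta\Big(\frac{n\phi}{\pi}-i\Big),\qquad 0\le\phi<2\pi.$$

For a small absolute $c_0$, the boundary has curvature between $3$ and $5$, and $u_\xi\in\mathcal C(t_0)$. If $n\ge1/h$, at most $C/h$ coefficients of level at most $N$ depend on $\xi$, where we may assume $C\ge1$. Take $n=\lceil C/h\rceil$.

The coefficients of $u_\xi-u_{-\xi}$ then define a continuous odd map into $\mathbb R^n$. The $n$-skeleton of the cube is $(n-1)$-connected, so it admits no continuous odd map to the sphere $S^{n-1}$ [17, Section 5.3]. Hence our map vanishes at some $\xi$ with at least $n$ entries equal to $\pm1$.

The bumps are separated by distances of order $h$. So some test function in the definition of $\|\cdot\|_{(h)}$ equals $c\operatorname{sign}\xi_i$ on the $i$-th bump. It gives

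$$\|u_\xi-u_{-\xi}\|_{(h)}\ge cn^{-3}\sum_i|\xi_i|\ge ch^2.\qquad\square$$

The change of contrast applies to any nonzero image. Thus the rate in Theorem 3.2 is also optimal up to logarithms when $\delta\ge h$.

## 4 Application to JPEG 2000 decompression

We first place the results among earlier work. Total variation reconstruction of wavelet coefficients goes back to [13, 9], and a nonlocal variant is proposed in [19].

Error bounds for restoration from randomly chosen measurements are obtained in [5] for total variation and in [6] for frame penalties, where wavelet inpainting is one of the motivating examples. These works treat general images of low regularity. The analysis in [16] concerns gaps in the spatial domain.

Recovery of piecewise constant images is studied in [12] under a non-degenerate source condition, and in [15] for axis-parallel edges, anisotropic total variation and low Fourier frequencies. Theorems 3.1 and 3.2 assume no source condition and allow curved edges.

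Second and higher order recovery of smooth interfaces from complete cell averages is proved in [11] by local nonlinear fitting. The idea that a standard wavelet encoder can be improved by a nonlinear decoder alone appears, for one-dimensional signals, in [8].

Now consider one tile of a gray-scale image and the folded tensor product CDF 9/7 basis constructed in [3, Subsection 4.3.1]. Put the coarsest subband into $\Lambda_0$. Both generating wavelets are compactly supported and continuously differentiable, and both have four vanishing moments [10, 18]. Hence (W) holds for $k\le4$.

A JPEG 2000 code block consists of a bounded number of neighboring coefficients of one subband. So (L) covers independent loss of entire code blocks.

**Corollary 4.1.** *In this setting, assume (L) and $k\le4$. Let $u^\dagger\in\mathcal C(t_0)$ be nonconstant and let $\delta=h^2$. Almost surely, as $N\to\infty$, all solutions $u$ of (1) computed from the received coefficients satisfy*

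$$\|u-u^\dagger\|_1=O(N^qh^{3/2}).$$

*In contrast, let $\tilde u=\sum_{|\lambda|\le N}d_\lambda\tilde a_\lambda$ with $|d_\lambda-(u^\dagger,a_\lambda)|\le\delta$ be the standard reconstruction from the complete file. Then $\|\tilde u-u^\dagger\|_1\ge ch$.*

*Proof.* The first statement follows from (15) by letting $\varepsilon$ tend to zero. For the second, note that $|d_\lambda|\le Ch_\lambda$, so $\tilde u$ has Lipschitz constant at most $C/h$. Choose a contour with nonzero jump. On normal segments of length $ch$ across it, $\tilde u$ varies by less than half the jump. Integration along the contour gives the bound. □

## 5 Conclusion

Under (W) and (L), the convex decoder (1) attains the optimal rate $\delta+h^2$ at resolution $h$, up to logarithms, on piecewise constant images with separated closed $C^2$ contours. This holds for every fixed reception probability $p>0$. The decoder needs no knowledge of $p$, of the gray values or of the edges.

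The estimates are asymptotic. The constants and the exponent $q$ from the proof are very large for small $p$. We have not determined whether the $L^1$ rate $h^{3/2}$ is sharp for (1), or whether the term $h$ for corners can be improved when $\delta\ll h$. The Haar and Le Gall 5/3 bases do not satisfy (W2) and are not covered. Some restriction on the smooth part of the image is unavoidable, since adding a multiple of a lost basis function $\tilde a_\lambda$ does not change the data.

## A Proof of Lemma 2.1

For $k=1$, take $\mu=\mathrm Du$ and all other quantities zero. For $k\ge2$, let $v_1,\dots,v_{k-1}$ be optimal in (2). Put $\mu=\mathrm Du-v_1$, and let $\mathcal R$ be the sum of the terms with $i\ge2$.

Let $\mathcal X$ be the product of $\mathrm{BV}$ on the interior of $B$ with the spaces $\mathrm{BD}(\Omega,\mathrm{Sym}^i(\mathbb R^2))$, $1\le i<k$. On $\mathcal X$ consider

$$\mathcal T(u,v_1,\dots,v_{k-1})=\big((\mathrm Du-v_1)|_{\operatorname{int}B},\ \mathcal Ev_1-v_2,\ \dots,\ \mathcal Ev_{k-1}\big).$$

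In the plane, these BD spaces embed continuously into $L^2$ and compactly into $L^1$, and the kernel of $\mathcal E$ consists of polynomials [2]. Since $\|x\|_{\mathcal X}\le C(\|\mathcal Tx\|_{\mathcal M}+\|x\|_1)$, the usual compactness argument gives

$$\operatorname{dist}_{\mathcal X}(x,\ker\mathcal T)\le C\|\mathcal Tx\|_{\mathcal M}.$$

Let $(\hat u,\hat v_1,\dots,\hat v_{k-1})\in\ker\mathcal T$. On the interior of $B$ we have $\hat v_i=\nabla^i\hat u$ and $\nabla^k\hat u=0$, so $\hat u$ is a polynomial $\pi\in\mathcal P_{k-1}$. The differences $\hat v_i-\nabla^i\pi$ vanish on $B$. For $i=k-1$, the difference lies in the kernel of $\mathcal E$ and therefore vanishes on $\Omega$. Descending in $i$ gives $\hat v_1=\nabla\pi$ on $\Omega$.

Hence some $\pi\in\mathcal P_{k-1}$ satisfies $\|v_1-\nabla\pi\|_2\le C(|\mu|(B)+\mathcal R)$. Take $\xi=v_1-\nabla\pi$. □
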